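# SINGLE-SEED ROTATION SYNCHRONIZATION: A CONVERGENCE PROOF WITHOUT ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CanonAE initializes shape poses by propagating rotations from one seed and repeatedly averaging the votes of neighbors. Its convergence theorem was proved by aligning configurations, establishing contraction on an invariant neighborhood, and then controlling the common rotation that alignment had discarded. We give a shorter, self-contained proof that works directly with consecutive iterates. One identity shows that their difference has a small mean, so graph averaging contracts it. Summing a geometric series then gives the full theorem. The argument retains the convergence rate, lowers the error constant, and allows more noise.

## 1 INTRODUCTION

Rotation synchronization estimates a rotation at each node of a graph from noisy relative rotations on its edges. CanonAE (Anonymous, 2026) uses it to orient large shape collections. In the version analyzed there, each node collects votes from its neighbors and projects their sum onto $\mathrm{SO}(3)$. Theorem 1 of that paper (App. H) states that, under small noise, this iteration converges geometrically from a single seed. That theorem is our subject. The paper's Theorem D.1, on minimizers of the matching objective, is independent of it and is not treated here.

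The obstacle to convergence is a symmetry. Rotating all nodes together commutes with the update, so the update is not a contraction. The original proof therefore measures distances after optimal alignment. Beyond the initial propagation, it needs three estimates: contraction of the aligned distance, invariance of a neighborhood, and a bound on each actual step in terms of its aligned length. The last estimate requires a second, graph-wide polar decomposition.

Can alignment be avoided altogether? Our central observation is that the iteration hardly moves in the direction of the symmetry. If $D$ is the difference of two consecutive iterates, orthogonality makes the mean of $D$ nearly skew-symmetric, while reciprocity of the measurements makes it nearly symmetric. The mean is therefore nearly zero, and the spectral gap contracts $D$ itself. This is expressed by a single identity, Eq. (9).

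In other words, only the steps actually taken need to contract, and none of the three estimates above is required. The resulting noise condition is also weaker. For fixed spectral parameters, the admissible noise grows from order $\sqrt{\pi_{\min}}/T$ to order $1/(T+\ln(1/\pi_{\min}))$, where $T$ is the propagation time and $\pi_{\min}$ is the smallest stationary weight of the graph.

## 2 RELATED WORKS

**Single-seed propagation.** The closest work, and the only earlier proof of the theorem known to us, is Anonymous (2026, App. H). We keep its change of coordinates, its finite propagation bound, and its splitting of a difference into mean and zero-mean parts. That proof also uses both algebraic facts behind Eq. (9), but separately. Orthogonality is combined with optimal alignment to bound a mean, and reciprocity is used later to undo the alignment. We combine the two facts directly. Every borrowed estimate is proved below.

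**Generalized power methods.** Once all nodes are active, the update is a generalized power method (Boumal, 2016). Zhong & Boumal (2018) and Ling (2022) prove contraction modulo the common group action for complete graphs with random noise. Liu et al. (2020) bound the estimation error on more general graphs, and Zhu et al. (2021) obtain linear convergence from a local error bound. Zhang & Cui (2026) treat random initialization, first proving convergence to an orbit and then bounding the step lengths. From Zhong & Boumal (2018) we take the device of controlling finitely many iterates directly and the remaining ones by summing their decaying increments. Our increments are measured without alignment.

**Polar factors.** The eigenvalue argument in Lemma 1 belongs to the classical study of the unitary part of a matrix (Horn & Steinberg, 1959). The Lipschitz estimate is a special case of the bound of Li (1995), and our derivation follows the one in Anonymous (2026). We claim no novelty for this lemma.

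## 3 CONVERGENCE ANALYSIS

We first record the properties of rotation projection (Sec. 3.1), then state and prove the theorem (Sec. 3.2). Sec. 3.3 recovers the accuracy bound that accompanies the original proof.

### 3.1 Preliminaries

We write $\|\cdot\|_2$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal P(M)$ for a rotation nearest to $M$ in Frobenius norm. For $U,V\in\mathrm{SO}(3)$, the matrix $UV^\top$ is normal with eigenvalues $1,e^{\pm i\theta}$, so

$$\|U-V\|_F=\sqrt2\,\|U-V\|_2. \tag{1}$$

Let $\mathcal B_r=\{Q\in \mathrm{SO}(3):\|Q-I\|_2\le r\}$.

**Lemma 1 (Projection of averages)** *Let $0\le r\le1$ and $s=1-r^2/2$. For $M,M'$ in the convex hull of $\mathcal B_r$, the projection $\mathcal P(M)$ is unique and belongs to $\mathcal B_r$, the matrix $M\mathcal P(M)^\top$ is symmetric, and*

$$\|\mathcal P(M)-\mathcal P(M')\|_F\le s^{-1}\|M-M'\|_F .$$

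*Proof.* For a rotation $Q$ and a unit vector $v\in\mathbb C^3$, we have $\|(Q-I)v\|_2^2=2-2\operatorname{Re}v^*Qv$. Hence $\operatorname{Re}v^*Mv\ge s$. Since also $\|M\|_2\le1$, the polar decomposition $M=SU$ satisfies $sI\preceq S\preceq I$. If $Uv=\lambda v$, then $s\le(v^*Sv)\operatorname{Re}\lambda$, so $\operatorname{Re}\lambda\ge s$. Thus every eigenvalue of the orthogonal matrix $U$ is within $r$ of $1$, and $U\in\mathcal B_r$.

For any rotation $V$,

$$\langle M,U-V\rangle_F=\tfrac12\operatorname{tr}\big(S(U-V)(U-V)^\top\big)\ge\tfrac s2\|U-V\|_F^2 .$$

The left side equals $\frac12(\|M-V\|_F^2-\|M-U\|_F^2)$, so $U$ is the unique projection. For the Lipschitz bound, take $V=\mathcal P(M')$, add the same inequality with $M$ and $M'$ exchanged, and apply Cauchy–Schwarz. □

### 3.2 Single-Seed Convergence

Consider a connected, non-bipartite, undirected graph on $n$ nodes, with neighbor sets $\mathcal N_i$ and degrees $d_i$. Its random walk has transition probabilities $P_{ij}=1/d_i$ for $j\in\mathcal N_i$ and stationary weights $\pi_i=d_i/\sum_jd_j$. Put $\pi_{\min}=\min_i\pi_i$. Let $q_0<1$ be the largest modulus of an eigenvalue of $P$ other than the simple eigenvalue $1$.

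The measurements of the ground-truth rotations $R_i^{gt}$ are

$$R_{ij}=\exp(-[c_{ij}]_\times)\,(R_j^{gt})^\top R_i^{gt},\qquad R_{ji}=R_{ij}^\top,\qquad \varepsilon=\max_{\{i,j\}}\|c_{ij}\|_2,$$

where $[c]_\times v=c\times v$. Starting from any seed $R_1^{(0)}\in\mathrm{SO}(3)$ and the active set $\mathcal V_0=\{1\}$, the iteration is

$$\mathcal V_{t+1}=\{i:\mathcal N_i\cap\mathcal V_t\ne\emptyset\},\qquad R_i^{(t+1)}=\mathcal P\Big(\sum_{j\in\mathcal N_i\cap\mathcal V_t}R_j^{(t)}R_{ij}\Big)\quad(i\in\mathcal V_{t+1}). \tag{2}$$

**Definition 1** *The propagation time $T$ is the least $t$ for which $\mathcal V_t$ contains every node.*

The set $\mathcal V_t$ consists of the endpoints of walks of length $t$ from node 1. The bipartite double cover of the graph is connected and has $2n$ vertices, so every node is reached by an odd walk of length at most $2n-1$. Going back and forth along an edge extends this length to exactly $2n-1$. Hence $T<2n$. All nodes remain active after round $T$.

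For $q\in(q_0,1)$, the noise threshold of Anonymous (2026, Eq. (33)) is

$$\varepsilon_0=\frac{(q-q_0)\sqrt{\pi_{\min}}}{16\sqrt2}\min\Big\{\frac1T,\,1-q\Big\}.$$

**Theorem 1 (Single-seed convergence)** *Fix $q\in(q_0,1)$ and set*

$$b=\frac{q-q_0}{4},\qquad K=\frac{2T+1}{\sqrt{\pi_{\min}}},\qquad N=T+\Big\lceil\frac{\ln K}{1-q}\Big\rceil,\qquad \varepsilon_1=\frac{b}{N+1+(1-q)^{-1}}. \tag{3}$$

*Then $\varepsilon_0\le\varepsilon_1$. Whenever $\varepsilon\le\varepsilon_1$, and for every seed, all projections in Eq. (2) are unique and the iterates converge to a fixed configuration $\overline R$. With $C=\sqrt2K/(1-q)$, for all $t\ge T$,*

$$\begin{aligned}\max_i\|R_i^{(t)}-\overline R_i\|_F&\le C\varepsilon q^{t-T},\\ \max_i\|(R_1^{(t)})^\top R_i^{(t)}-\overline R_1^\top\overline R_i\|_F&\le2C\varepsilon q^{t-T}.\end{aligned} \tag{4}$$

The case $\varepsilon\le\varepsilon_0$ is the original theorem. The constant $C$ depends only on the graph and $q$, and is less than one third of the constant in the original proof.

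*Proof.* **1. Finite propagation.** Change coordinates once, by setting

$$Q_{\rm s}=R_1^{(0)}(R_1^{gt})^\top,\qquad X_i^{(t)}=Q_{\rm s}^\top R_i^{(t)}(R_i^{gt})^\top,\qquad E_{ij}=R_j^{gt}R_{ij}(R_i^{gt})^\top .$$

Then $X_1^{(0)}=I$, $E_{ij}\in\mathcal B_\varepsilon$, and $E_{ji}=E_{ij}^\top$. Projection is unchanged by positive scaling and commutes with multiplication by rotations. Thus $X_i^{(t+1)}$ is the projection of the average of the votes $X_j^{(t)}E_{ij}$.

A node in $\mathcal B_r$ casts votes in $\mathcal B_{r+\varepsilon}$. Since $N\varepsilon\le b<1$, Lemma 1 and induction show that the first $N$ updates are unique and

$$X_i^{(t)}\in\mathcal B_{t\varepsilon}\qquad(0\le t\le N,\ i\in\mathcal V_t). \tag{5}$$

**2. Contraction of consecutive steps.** For a family $Z=(Z_1,\dots,Z_n)$ of $3\times3$ matrices, define

$$\|Z\|_\pi^2=\sum_i\pi_i\|Z_i\|_F^2,\qquad \mu(Z)=\sum_i\pi_iZ_i,\qquad (\mathcal AZ)_i=\sum_{j\in\mathcal N_i}P_{ij}Z_jE_{ij}.$$

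We identify a matrix with the corresponding constant family. From round $T$ onward, the update is $\mathcal F(X)_i=\mathcal P((\mathcal AX)_i)$.

Because $\pi_iP_{ij}=\pi_jP_{ji}$, the operator $P$ is self-adjoint in the weighted inner product and has norm $q_0$ on families of mean zero. Jensen's inequality gives $\|\mathcal AZ-PZ\|_\pi\le\varepsilon\|Z\|_\pi$. Therefore

$$\|\mathcal AZ-\mu(Z)\|_\pi\le q_0\|Z-\mu(Z)\|_\pi+\varepsilon\|Z\|_\pi\le(q_0+\varepsilon)\|Z\|_\pi. \tag{6}$$

We claim that if all entries of $X$ and $Y=\mathcal F(X)$ lie in $\mathcal B_{b-\varepsilon}$, then $\mathcal F(Y)$ is unique and

$$\|\mathcal F(Y)-Y\|_\pi\le q\,\|Y-X\|_\pi. \tag{7}$$

Write $D=Y-X$ and $M=\mathcal AX$. The entries of $M$ and $\mathcal AY$ lie in the convex hull of $\mathcal B_b$, so Lemma 1 applies to them. In particular, each $M_iY_i^\top$ is symmetric. The matrix

$$\sum_i\pi_iM_iX_i^\top=\sum_{i}\sum_{j\in\mathcal N_i}\pi_iP_{ij}X_jE_{ij}X_i^\top$$

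is also symmetric, since transposition exchanges the terms $(i,j)$ and $(j,i)$. Subtracting gives the first relation below, and $X_iX_i^\top=Y_iY_i^\top$ gives the second:

$$\sum_i\pi_i\big(M_iD_i^\top-D_iM_i^\top\big)=0,\qquad D_iX_i^\top+Y_iD_i^\top=0. \tag{8}$$

Together they yield

$$\boxed{\,2\mu(D)=\sum_i\pi_i\Big[D_i\,(2I-X_i-M_i)^\top+(M_i-Y_i)\,D_i^\top\Big].} \tag{9}$$

Each of $X_i,Y_i,M_i$ is within $b$ of $I$ in operator norm, so both factors in parentheses have norm at most $2b$. Hence $\|\mu(D)\|_F\le2b\|D\|_\pi$. Lemma 1, Eq. (6), and $\varepsilon\le b$ now give

$$\|\mathcal F(Y)-Y\|_\pi\le\frac{\|\mathcal AD\|_\pi}{1-b^2/2}\le\frac{q_0+3b}{1-b^2/2}\,\|D\|_\pi=\frac{q-b}{1-b^2/2}\,\|D\|_\pi\le q\|D\|_\pi,$$

which is Eq. (7).

**3. Summing the steps.** Let $D^{(t)}=X^{(t+1)}-X^{(t)}$. We show by induction on $t\ge T$ that $X^{(t+1)}$ is uniquely defined and

$$\|D^{(t)}\|_\pi\le\sqrt2\,(2T+1)\,\varepsilon q^{t-T},\qquad\text{hence by Eq. (1)}\qquad\max_i\|D_i^{(t)}\|_2\le K\varepsilon q^{t-T}. \tag{10}$$

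The case $t=T$ follows from Eqs. (1) and (5), since $N\ge T+1$. Suppose the assertion holds through $t$, and let $T\le u\le t+1$. If $u\le N$, then $X_i^{(u)}\in\mathcal B_{b-\varepsilon}$ by Eq. (5). If $u>N$, the same holds because the choice of $N$ gives $Kq^{N-T}\le1$, and so

$$\|X_i^{(u)}-I\|_2\le N\varepsilon+\sum_{k=N}^{u-1}K\varepsilon q^{k-T}\le\Big(N+\frac1{1-q}\Big)\varepsilon\le b-\varepsilon .$$

Thus Eq. (7) applies to $X^{(t)}$ and $X^{(t+1)}$, which completes the induction.

Summing Eq. (10) shows that the iterates converge to some $X^{(\infty)}$, with $\|X_i^{(t)}-X_i^{(\infty)}\|_F\le C\varepsilon q^{t-T}$. The limit lies in $\mathcal B_{b-\varepsilon}^n$, where $\mathcal F$ is continuous, so it is fixed. Setting $\overline R_i=Q_{\rm s}X_i^{(\infty)}R_i^{gt}$ gives the first bound in Eq. (4), and the triangle inequality gives the second.

**4. The original threshold.** Put $x=\pi_{\min}^{-1/2}$ and $m=\max\{T,(1-q)^{-1}\}$, so that $\varepsilon_0=b/(4\sqrt2\,mx)$. Since $T<2n\le2x^2$, we have $K\le4x^3$. Using $m,x\ge1$ and $\ln x\le x-1$,

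$$N+1+\frac1{1-q}\le m(4+\ln K)\le m(4+\ln4+3\ln x)\le(4+\ln4)\,mx<4\sqrt2\,mx .$$

Hence $\varepsilon_0\le\varepsilon_1$. □

### 3.3 Accuracy of the Limit

The original proof ends with a bound on the distance to the ground truth (Anonymous, 2026, Eq. (40)). It is not part of the theorem, but it follows from the same estimates.

Let $X=X^{(\infty)}$ and $U=\mathcal P(\mu(X))$. The mean is the nearest constant family to $X$, and $\|X\|_\pi=\sqrt3$. Since $X=\mathcal F(X)$, Lemma 1 and Eq. (6) give

$$(1-b^2/2)\,\|X-U\|_\pi\le\|\mathcal AX-\mu(X)\|_\pi\le q_0\|X-U\|_\pi+\sqrt3\,\varepsilon .$$

As $1-b^2/2-q_0\ge\frac34(1-q_0)$, we obtain

$$\|\overline R-Q_{\rm s}UR^{gt}\|_\pi\le\frac{4\varepsilon}{\sqrt3\,(1-q_0)}\le\frac{2\sqrt2\,\varepsilon}{1-q}.$$

Dividing by $\sqrt{\pi_{\min}}$ bounds the error at each node.

## 4 CONCLUSIONS AND FUTURE WORK

Orthogonality and reciprocity force each step of single-seed synchronization to have a small mean. The steps therefore contract in a fixed norm, which proves convergence of the rotations themselves under a weaker noise condition. Like the original theorem, our result concerns one candidate per node and equal vote weights. The weighted procedure with several candidates, which CanonAE uses in practice, remains to be analyzed.

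## REFERENCES

Anonymous. CanonAE: Scalable pose synchronization for 3D shape representation learning. Under review at ICLR 2027, 2026.

Nicolas Boumal. Nonconvex phase synchronization. *SIAM Journal on Optimization*, 26(4):2355–2377, 2016.

Alfred Horn and Robert Steinberg. Eigenvalues of the unitary part of a matrix. *Pacific Journal of Mathematics*, 9(2):541–550, 1959.

Ren-Cang Li. New perturbation bounds for the unitary polar factor. *SIAM Journal on Matrix Analysis and Applications*, 16(1):327–332, 1995.

Shuyang Ling. Improved performance guarantees for orthogonal group synchronization via generalized power method. *SIAM Journal on Optimization*, 32(2):1018–1048, 2022.

Huikang Liu, Man-Chung Yue, and Anthony Man-Cho So. A unified approach to synchronization problems over subgroups of the orthogonal group. arXiv:2009.07514, 2020.

Wenzhao Zhang and Chunfeng Cui. Global convergence of the randomly initialized generalized power method for O(3) synchronization under GOE noise. arXiv:2612.42054, 2026.

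Yiqiao Zhong and Nicolas Boumal. Near-optimal bounds for phase synchronization. *SIAM Journal on Optimization*, 28(2):989–1016, 2018.

Linglingzhi Zhu, Jinxin Wang, and Anthony Man-Cho So. Orthogonal group synchronization with incomplete measurements: Error bounds and linear convergence of the generalized power method. arXiv:2112.06556, 2021.
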